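# SHORTEST PATH IMPROVEMENT UNDER THE HAMMING DISTANCE IS NP-HARD TO APPROXIMATE WITHIN ALMOST THE SQUARE ROOT OF THE TREEWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the shortest path improvement problem under the sum-type Hamming distance on networks with $n$ vertices and treewidth $\tau$. We first show that, for every sufficiently large fixed $\tau$, it is NP-hard to achieve a ratio of $\sqrt\tau\,2^{-O(\sqrt{\log\tau})}$, even with unit costs and integer lengths $O(\tau^2)$. Then, for integer lengths and distance bounds at most $\Delta$, we give a randomized $O(\sqrt\tau\log^2n)$-approximation algorithm with running time $(n\Delta)^{O(\tau^2)}$. Unless NP has randomized quasi-polynomial-time algorithms, no algorithm with this running time achieves a ratio of $\tau^{1/2-\varepsilon}\log^{O(1)}n$.

**Key words:** *shortest path improvement problem, Hamming distance, inapproximability, treewidth*

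**Mathematics Subject Classification:** *68Q17, 68W25, 90B10*

## 1 Introduction

In a network improvement problem one pays to shorten edges until prescribed travelling times are met. Under the Hamming distance, each modified edge has a fixed price, however much it is shortened.

The shortest path improvement problem under the Hamming distance (**SPIH**) is defined on a connected simple undirected network $G=(V,E,w,l,c)$ with $n=|V|$. Edge $e$ has length $w_e$, lower bound $0\le l_e\le w_e$ and cost $c_e\ge0$. There are $r$ source-terminal pairs $(f_k,t_k)$ with distance bounds $d_k$. The problem is

$$
\begin{array}{lll}
\min & \sum_{e:\,w^*_e\ne w_e}c_e\\
\text{s.t.} & d_{w^*}(f_k,t_k)\le d_k, & k=1,\dots,r,\\
& l_e\le w^*_e\le w_e, & e\in E,
\end{array}\tag{1.1}
$$

where $d_{w^*}$ is the shortest distance under $w^*$. A modified edge may as well receive length $l_e$. We therefore identify a solution with its set $F$ of modified edges, and write $d_F$ for the resulting distance.

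Zhang, Zhang and Qi [15] proved that SPIH is strongly NP-hard, and NP-hard even on a chain. Zhang, Guan, Wang, He and Sackey [14] proved an $\Omega(\log n)$ lower bound on the approximation ratio, already for unit costs. They asked about polynomial ratios and about tractable special cases. Some polynomial cases on trees were found by Tayyebi and Aman [12].

SPIH contains the length-constrained Steiner forest problem, obtained by making every $w_e$ larger than all the bounds. For network design with distance bounds, Dodis and Khanna [5] proved quasi-NP-hardness within $2^{\log^{1-\varepsilon}n}$. Hershkowitz et al. [8] proved such a bound even when some slack in the lengths is allowed. Grigorescu, Kumar and Lin [6] gave an $\tilde O(n^{4/5+\varepsilon})$-approximation for polynomially bounded integer lengths. Without distance bounds, Steiner forest has a polynomial-time approximation scheme for every fixed treewidth, as shown by Bateni, Hajiaghayi and Marx [2].

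The reductions in [5, 8, 14] place no bound on the treewidth $\tau$. Through $\tau\le n$, they give only subpolynomial functions of $\tau$. To our knowledge, no lower bound polynomial in $\tau$ has been published. We prove the following results.

* For every large fixed $\tau$, SPIH with unit costs is NP-hard to approximate within $\sqrt\tau\,2^{-O(\sqrt{\log\tau})}$ on networks of pathwidth, and hence treewidth, at most $\tau$.
* On networks of pathwidth at most $\log^\beta n$, a ratio of $(\log n)^{\beta/2-\varepsilon}$ cannot be achieved in quasi-polynomial time, unless NP has quasi-polynomial-time algorithms. For $\beta>2$ this exceeds the factor proved in [14] for general networks.
* For integer lengths and bounds $d_k\le\Delta$, a randomized algorithm achieves $O(\sqrt\tau\log^2n)$ in time $(n\Delta)^{O(\tau^2)}$.

Thus, unless NP has randomized quasi-polynomial-time algorithms, $1/2$ is the best exponent of $\tau$ for this running time when polylogarithmic factors in $n$ are ignored.

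The main difficulty is to pass all the constraints of a hard instance through about $\tau$ shared vertices, which we call hubs. Each block of our network answers nearly $\tau$ questions, each with nearly $\tau$ possible answers, so the questions cannot have hubs of their own. We arrange the questions in a tree so that the map from questions to hubs is always increasing. An increasing map can then be enforced by edge lengths through a single modifiable edge.

Section 2 proves the lower bounds. Section 3 gives the algorithm, and Section 4 lists the remaining questions. We write $[q]=\{0,\dots,q-1\}$, and $\log$ has base 2.

## 2 Inapproximability of the SPIH Problem

We first transform an instance of the Label-Cover problem into a network of small pathwidth. We then bound the optimal value of that network from both sides.

### 2.1 A reduction from the Label-Cover problem to the SPIH problem

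**Definition 2.1.** A *Label-Cover instance $I$ of order $R$* has a set $U$ of left vertices, a set $U'$ of right vertices, and a set $\Sigma$ of $7^R$ left labels. Each $u\in U$ has $4^R$ edges, indexed by $\xi\in[4^R]$. Edge $\xi$ leads to a vertex $v(u,\xi)\in U'$ and carries a map $\pi_{u,\xi}:\Sigma\to\{0,1\}^R$. A labelling assigns $a_u\in\Sigma$ to each $u\in U$ and $\sigma_v\in\{0,1\}^R$ to each $v\in U'$. It satisfies the edge if $\pi_{u,\xi}(a_u)=\sigma_{v(u,\xi)}$. The largest fraction of edges satisfied by a labelling is $\mathrm{val}(I)$.

**Lemma 2.2** ([1, 11])**.** There is a constant $0<\gamma\le1$ with the following property. Given $R\ge1$ and a 3SAT formula of size $N$, one can construct in time $N^{O(R)}$ an instance $I$ of order $R$ with $|U|\ge N$, such that $\mathrm{val}(I)=1$ if the formula is satisfiable and $\mathrm{val}(I)\le2^{-\gamma R}$ otherwise.

This is the PCP theorem followed by $R$-fold parallel repetition of the clause-variable game. We list one variable of each clause twice, so that the degree is a power of two.

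Fix an integer $L\ge2$ and put

$$
b=2^L,\qquad D=b^L=2^{L^2},\qquad T=(2b)^{L+1}=2^{(L+1)^2},
$$
$$
R=\lceil 9L^2/\gamma\rceil,\qquad J=3L^2R,\qquad M=100DT.
$$

Let $I$ be given by Lemma 2.2. Then $\mathrm{val}(I)=1$ or $\mathrm{val}(I)\le D^{-9}$.

**Probes.** Identify $\{0,1\}^R$ with $GF(2^R)$. For each pair $h=(h_1,h_2)$ of field elements, let $h(\sigma)\in[b]$ consist of the first $L$ bits of $h_1\sigma+h_2$. For random $h$, the values $h(\sigma)$ are uniform and pairwise independent.

A *probe* is a pair $\omega=(\xi,h)$. There are $16^R$ probes, and we identify them with the elements of $GF(16^R)$. Applied to a left vertex $u$ with label $a$, the probe gives a *query* and an *answer*:

$$
y(u,\omega)=(v(u,\xi),h),\qquad \varphi(u,a,\omega)=h(\pi_{u,\xi}(a))\in[b].
$$

Let $Y$ be the set of all pairs $(v,h)$ with $v\in U'$.

**Schemes.** A *node* is a nonempty string over $[b]$ of length at most $L$. There are at most $2D\le16^R$ nodes, and we identify them with distinct elements of $GF(16^R)$. A *leaf* is a node $m=(m_1,\dots,m_L)$ of length $L$. We also read it in base $b$ as a number in $[D]$, with $m_1$ most significant.

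A *scheme* $s=(u_1,\dots,u_L;Q)$ consists of $L$ left vertices and a polynomial $Q$ of degree less than $J$ over $GF(16^R)$. It places the probe $Q(\nu)$ at each node $\nu$. Let $S$ be the set of schemes. In a uniformly random scheme, $u_1,\dots,u_L$ and the probes at any $J$ or fewer distinct nodes are independent and uniform.

A *label of a scheme* is a tuple $a=(a_1,\dots,a_L)\in\Sigma^L$. For a leaf $m$, put $\omega_i=Q((m_1,\dots,m_i))$ and

$$
\mathbf y(s,m)=\big(y(u_i,\omega_i)\big)_{i=1}^L,\qquad
\boldsymbol\delta(s,a,m)=\big(\varphi(u_i,a_i,\omega_i)\big)_{i=1}^L .
$$

If $\boldsymbol\delta(s,a,m)=(\delta_1,\dots,\delta_L)$, let $\zeta_{s,a}(m)\in[T]$ be the number whose digits in base $2b$, most significant first, are

$$
m_1,\quad m_2+\delta_1,\quad\dots,\quad m_L+\delta_{L-1},\quad\delta_L.\tag{2.1}
$$

**Lemma 2.3.** The map $\zeta_{s,a}:[D]\to[T]$ is strictly increasing. Moreover, $\zeta_{s,a}(m)=\zeta_{s',a'}(m)$ if and only if $\boldsymbol\delta(s,a,m)=\boldsymbol\delta(s',a',m)$.

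*Proof.* Let $m<m'$ first differ in position $i$. The two leaves share their first $i-1$ probes, and hence their first $i-1$ answers. So their first $i-1$ digits in (2.1) agree, and the $i$th digit is smaller for $m$. The second claim holds because, for fixed $m$, the digits in (2.1) and the answers determine each other. □

For example, let $L=2$, so that $\zeta(m)=64m_1+8(m_2+\delta_1)+\delta_2$. Suppose the leaves $(0,0),\dots,(0,3)$ have first answer $2$ and second answers $3,0,1,0$. They are sent to $19,24,33,40$. A label with answers $(3,0)$ at leaf $(0,0)$ sends that leaf to $24$. Thus different leaves use the same value under different labels.

We construct the SPIH instance $G(I,L)$ in three steps. All costs are 1. An edge is called *fixed* if $l_e=w_e$.

(1) Introduce a *hub* for each $z\in[T]$. To make the network connected, join consecutive hubs by fixed edges of length $5M$. For each $s\in S$ and each integer *position* $x$ with $-3D\le x<D$, introduce a *block* $(s,x)$. It has a *port* $f(s,x,m)$ for each leaf $m$. For each $a\in\Sigma^L$ it also has two vertices $p_a,q_a$, joined by a *switch* edge with $w=1$ and $l=0$.

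(2) For each block $(s,x)$ and label $a$, write $\zeta=\zeta_{s,a}$. For $m\in[D]$ define

$$
\theta(x,m)=2(x+m)+1,\qquad B(m)=\sum_{i=1}^m2(x+i)\big(\zeta(i)-\zeta(i-1)\big),
$$
$$
A(m)=\theta(x,m)\zeta(m)-B(m).
$$

Join $f(s,x,m)$ to $p_a$ by a fixed edge of length $M+A(m)$. Join $q_a$ to the hub $\zeta(m)$ by a fixed edge of length $M+B(m)$.

(3) For all $x,m\in[D]$ and all $s,s'\in S$ with $\mathbf y(s,m)=\mathbf y(s',m)$, introduce the pair

$$
\big(f(s,x,m),\ f(s',x',m)\big),\qquad x'=-x-2m-1,\tag{2.2}
$$

with distance bound $4M$. Note that $-3D\le x'<0$ and $\theta(x',m)=-\theta(x,m)$.

Since $\zeta$ is increasing, $|B(m)|\le6DT$ and $|A(m)|\le12DT$. The lengths in step (2) are therefore integers between $0.88M$ and $1.12M$.

For each switch, form a bag containing its two ends, the ports of its block, and all hubs. Listing these bags block by block gives a path decomposition of width $T+D+1\le2T$. There are $4D|S|$ blocks and $|S|=|U|^L16^{RJ}$. Hence $n\ge N$, and both the size of the instance and the time to construct it are at most

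$$
N^{O(L^3)}\,2^{O(L^6)}.\tag{2.3}
$$

### 2.2 Proof of inapproximability of the SPIH problem

For a solution $F$, let $F(s,x)\subseteq\Sigma^L$ be the set of labels whose switches are modified in block $(s,x)$. We first describe feasibility in terms of these sets. The functions $A$ and $B$ are discrete versions of the dual potentials of a monotone map in optimal transport, and (2.1) resembles the Knothe–Rosenblatt rearrangement; see [13].

**Lemma 2.4.** The pair (2.2) meets its bound if and only if $\boldsymbol\delta(s,a,m)=\boldsymbol\delta(s',a',m)$ for some $a\in F(s,x)$ and $a'\in F(s',x')$.

*Proof.* Fix a block at any position $x$, a label and a leaf $m$. Put $\Phi(j)=B(j)-\theta(x,m)\zeta(j)$. Then

$$
\Phi(j)-\Phi(j-1)=\big(2(j-m)-1\big)\big(\zeta(j)-\zeta(j-1)\big).
$$

By Lemma 2.3 this is negative for $j\le m$ and positive for $j>m$. Since $A(m)=-\Phi(m)$, we get

$$
A(m)+B(j)\ge\theta(x,m)\zeta(j),\quad\text{with equality exactly when }j=m.\tag{2.4}
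$$

A path of length at most $4M$ contains no edge between two hubs. It also contains at most four fixed edges, since five have total length at least $4.4M$. The ports in (2.2) lie in different blocks, so such a path between them has the form

$$
f(s,x,m),\ p_a,\ q_a,\ z,\ q_{a'},\ p_{a'},\ f(s',x',m)
$$

for some hub $z$. By (2.4), its fixed edges have total length at least

$$
4M+\theta(x,m)z+\theta(x',m)z=4M,
$$

with equality exactly when $z=\zeta_{s,a}(m)=\zeta_{s',a'}(m)$. So the path meets the bound exactly when this equality holds and both switches are modified. Now apply Lemma 2.3. □

**Theorem 2.5.** If $\mathrm{val}(I)=1$, then $G(I,L)$ has a feasible solution of cost $4D|S|$.

*Proof.* Take a labelling that satisfies every edge. In each block with scheme $(u_1,\dots,u_L;Q)$, modify the switch of $(a_{u_1},\dots,a_{u_L})$. A query $(v,h)$ then has the answer $h(\sigma_v)$ in every block, so Lemma 2.4 applies to every pair. □

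For the other direction we show that answers cannot be predicted from queries. For $g:Y\times[b]\to[0,1]$, let $\bar g(y)$ be the average of $g(y,\delta)$ over $\delta\in[b]$, and put

$$
\mathrm{adv}(u,g)=\max_{a\in\Sigma}\Big|\mathbb E_\omega\big[g(y(u,\omega),\varphi(u,a,\omega))-\bar g(y(u,\omega))\big]\Big|.
$$

All random choices in this section are uniform. The next lemma is a standard list-decoding argument.

**Lemma 2.6.** If $\mathrm{val}(I)\le D^{-9}$, then $\mathbb E_u\,\mathrm{adv}(u,g)\le D^{-4}$ for every $g$.

*Proof.* For $\sigma\in\{0,1\}^R$ let $\chi_\sigma(h,\delta)=b\,\mathbf 1[h(\sigma)=\delta]-1$. By pairwise independence, these functions are orthogonal and have squared norm $b-1$. Put

$$
\hat g_v(\sigma)=\mathbb E_{h,\delta}\big[g((v,h),\delta)\chi_\sigma(h,\delta)\big]
=\mathbb E_h\big[g((v,h),h(\sigma))-\bar g(v,h)\big].
$$

Bessel's inequality gives $\sum_\sigma\hat g_v(\sigma)^2\le b$. So we can label each $v$ at random, choosing $\sigma$ with probability at least $\hat g_v(\sigma)^2/b$. Give each $u$ a label $a_u$ attaining $\mathrm{adv}(u,g)$. By the Cauchy–Schwarz inequality,

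$$
D^{-9}\ge\frac1b\,\mathbb E_{u,\xi}\Big[\hat g_{v(u,\xi)}(\pi_{u,\xi}(a_u))^2\Big]\ge\frac1b\big(\mathbb E_u\,\mathrm{adv}(u,g)\big)^2 .
$$

The claim follows from $b\le D$. □

The next lemma is the main estimate. Its second part bounds moments through conditional expectations, in the spirit of Kim and Vu [9].

**Lemma 2.7.** Let $\mathrm{val}(I)\le D^{-9}$ and $K\ge1$. For each leaf $m$ and each $\mathbf y\in Y^L$, let $\Lambda_m(\mathbf y)\subseteq[b]^L$ have at most $K$ elements. Put

$$
X(s,a)=\big|\{m:\ \boldsymbol\delta(s,a,m)\in\Lambda_m(\mathbf y(s,m))\}\big|.
$$

Then $\mathbb E_s\max_aX(s,a)\le5KJ$.

*Proof.* **Part 1: one leaf.** Fix a leaf $m$ and $0\le i<L$. Given a scheme $s$, let $y_1,\dots,y_i$ be the first $i$ entries of $\mathbf y(s,m)$. Let

$$
\Psi(y_{i+1},\dots,y_L;\delta_{i+1},\dots,\delta_L)
$$

be 1 if some string in $\Lambda_m(y_1,\dots,y_L)$ ends in $\delta_{i+1},\dots,\delta_L$, and 0 otherwise. With fresh independent probes $\omega_{i+1},\dots,\omega_L$, define

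$$
P_{m,i}=\max_a\ \mathbb E_{\omega_{i+1},\dots,\omega_L}\,
\Psi\Big(\big(y(u_j,\omega_j)\big)_{j>i};\big(\varphi(u_j,a_j,\omega_j)\big)_{j>i}\Big).
$$

This number depends only on $(y_1,\dots,y_i)$ and $(u_{i+1},\dots,u_L)$. In a random scheme these two tuples are independent. We fix the first.

For $i\le j\le L$, let $\Pi_j(a)$ be the expectation in the definition of $P_{m,i}$, with the answers in positions greater than $j$ replaced by independent uniform digits. Then $P_{m,i}=\max_a\Pi_L(a)$ and $\Pi_i(a)\le Kb^{i-L}$.

Let $j>i$. Fixing the queries $\mathbf y'$ and the digits $\boldsymbol\delta'$ in all positions of $\Psi$ other than $j$ leaves a function $g_{\mathbf y',\boldsymbol\delta'}$ on $Y\times[b]$. Condition on the random choices in those other positions, and bound the term of the resulting $\boldsymbol\delta'$ by the sum over all $\boldsymbol\delta'$. This gives

$$
\Pi_j(a)-\Pi_{j-1}(a)\le\mathbb E_{\mathbf y'}\sum_{\boldsymbol\delta'}\mathrm{adv}(u_j,g_{\mathbf y',\boldsymbol\delta'}).
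$$

The right side does not depend on $a$. The sum has at most $D$ terms, and $\mathbf y'$ is independent of $u_j$. By Lemma 2.6, the right side has mean at most $D^{-3}$ over $u_{i+1},\dots,u_L$. Summing over $j$, we obtain

$$
\mathbb E_s\max\{0,\ P_{m,i}-Kb^{i-L}\}\le LD^{-3}.
$$

Call $m$ *regular* for $s$ if $P_{m,i}\le2Kb^{i-L}$ for all $0\le i<L$. Since $Kb^{i-L}\ge1/D$, Markov's inequality shows that $m$ is irregular with probability at most $L^2D^{-2}$. The expected number of irregular leaves is therefore at most $L^2/D\le1$.

**Part 2: all leaves.** Let $X'(s,a)$ count only the regular leaves among those counted by $X(s,a)$. Fix $u_1,\dots,u_L$ and $a$, and let $Q$ be random. Write $X'=\sum_mI_m$, where the indicator $I_m$ depends only on the probes at the prefixes of $m$. Put $\mu=3LR$, so that $J=\mu L$.

Take leaves $m^1,\dots,m^j$, not necessarily distinct, with $0\le j<\mu$. Let $W$ consist of the empty string and all prefixes of these leaves. Then $|W|\le1+jL\le J$. Condition on the probes at the nodes in $W$, which determines $I_{m^1},\dots,I_{m^j}$.

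Let $m$ be any leaf, and let $i$ be the length of its longest prefix in $W$. We claim that the conditional expectation of $I_m$ is at most $2Kb^{i-L}$. This is trivial if $i=L$. If $i<L$, the conditioning determines $P_{m,i}$, and there are two cases.

* If $P_{m,i}>2Kb^{i-L}$, then $m$ is irregular and $I_m=0$.
* Otherwise, note that the nodes in $W$ and the nonempty prefixes of $m$ number at most $(j+1)L\le J$. So the last $L-i$ probes of $m$ remain independent and uniform, and the conditional expectation is at most $P_{m,i}$.

A string of length $i$ is a prefix of $b^{L-i}$ leaves. Grouping the leaves by their longest prefix in $W$ therefore gives

$$
\mathbb E\big[I_{m^1}\cdots I_{m^j}X'\big]\le2KJ\ \mathbb E\big[I_{m^1}\cdots I_{m^j}\big].
$$

Summing over $m^1,\dots,m^j$ and using induction on $j$, we get $\mathbb E[(X')^\mu]\le(2KJ)^\mu$. There are $7^{LR}\le2^\mu$ labels, so

$$
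\mathbb E\max_aX'(s,a)\le\Big(\sum_a\mathbb E\big[X'(s,a)^\mu\big]\Big)^{1/\mu}\le4KJ.
$$

Averaging over $u_1,\dots,u_L$ and adding the irregular leaves gives at most $4KJ+1\le5KJ$. □

**Theorem 2.8.** If $\mathrm{val}(I)\le D^{-9}$, then every feasible solution of $G(I,L)$ costs at least $\Gamma\cdot4D|S|$, where

$$
\Gamma=\sqrt{D/(640J)}=\Omega\big(\sqrt D/L^2\big).
$$

*Proof.* Let $F$ be feasible with cost $\kappa\cdot4D|S|$, and put $K=8\kappa$. Each block with $x\in[D]$ occurs in a pair, since $s'=s$ is allowed in (2.2). So each such block has a modified switch, and $K\ge2$.

For fixed $m$, the numbers $x$ and $-x-2m-1$ with $x\in[D]$ are $2D$ distinct positions. Hence we can fix $x\in[D]$ such that

$$
\mathbb E_{s,m}\big[\,|F(s,x)|+|F(s,-x-2m-1)|\,\big]\le4\kappa .
$$

Call $(s,m)$ *good* if the sum in brackets is at most $K$. By Markov's inequality, at least half of all $(s,m)$ are good.

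For a leaf $m$ and $\mathbf y\in Y^L$, look for a scheme $s'$ with $\mathbf y(s',m)=\mathbf y$ and $|F(s',-x-2m-1)|\le K$. If there is one, fix it and put

$$
\Lambda_m(\mathbf y)=\{\boldsymbol\delta(s',a',m):\ a'\in F(s',-x-2m-1)\}.
$$

Otherwise put $\Lambda_m(\mathbf y)=\emptyset$.

Let $(s,m)$ be good. A scheme $s'$ was fixed for $m$ and $\mathbf y(s,m)$, because $s$ itself qualifies. By Lemma 2.4, some $a\in F(s,x)$ has $\boldsymbol\delta(s,a,m)\in\Lambda_m(\mathbf y(s,m))$. Also $|F(s,x)|\le K$. Thus, for every $s$, at most $K\max_aX(s,a)$ leaves $m$ make $(s,m)$ good. Lemma 2.7 now gives

$$
D/2\le5K^2J=320\kappa^2J,
$$

that is, $\kappa\ge\Gamma$. □

Feasibility of $G(I,L)$ can be tested by modifying every edge, and infeasibility shows that the formula is unsatisfiable. Thus an algorithm with ratio less than $\Gamma$ on the feasible instances $G(I,L)$ decides 3SAT. It remains to choose $L$.

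**Theorem 2.9.** The following statements hold even for unit costs, integer lengths, $w_e-l_e\in\{0,1\}$, and one common distance bound. In (a) and (b), the lengths and this bound are at most a constant times the square of the stated bound on the pathwidth.

(a) There is a constant $C_0$ such that, for every sufficiently large fixed $\tau$, it is NP-hard to approximate SPIH within $\sqrt\tau\,2^{-C_0\sqrt{\log\tau}}$ on networks of pathwidth at most $\tau$.

(b) Fix $\beta>0$ and $0<\varepsilon<\beta/2$. Unless NP has quasi-polynomial-time algorithms, no quasi-polynomial-time algorithm approximates SPIH within $(\log n)^{\beta/2-\varepsilon}$ on networks of pathwidth at most $\log^\beta n$.

(c) Fix $C>0$ and $0<\varepsilon<1/2$. Under the assumption of (b), no algorithm achieves the ratio $\tau^{1/2-\varepsilon}\log^Cn$ in time $2^{(\tau\log n)^{O(1)}}$, where $\tau$ is the treewidth of the input. This holds even for polynomially bounded lengths and distance bounds.

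Parts (b) and (c) extend to bounded-error randomized algorithms, unless NP has such algorithms running in quasi-polynomial time.

*Proof.* All lengths and bounds in $G(I,L)$ are at most $5M=O(T^2)$, and the pathwidth is at most $2T$.

(a) Take the largest $L$ with $2T\le\tau$. Then $L\le\sqrt{\log\tau}$ and $\tau<2^{(L+2)^2+1}=2^{4L+5}D$. Hence $\Gamma\ge\sqrt\tau\,2^{-O(\sqrt{\log\tau})}$. By (2.3), the reduction takes polynomial time.

(b) Take $L=\lfloor\sqrt{(\beta-\varepsilon)\log\log N}\rfloor$. Both $D$ and $2T$ equal $(\log N)^{\beta-\varepsilon+o(1)}$. By (2.3) and $n\ge N$, the reduction takes quasi-polynomial time and $\log n=(\log N)^{1+o(1)}$. For large $N$, the pathwidth is at most $\log^\beta n$ and

$$
\Gamma=(\log n)^{(\beta-\varepsilon)/2+o(1)}>(\log n)^{\beta/2-\varepsilon}.
$$

(c) Put $\beta=(C+1)/\varepsilon>2$. On networks of pathwidth at most $\log^\beta n$, such an algorithm would take quasi-polynomial time and have ratio at most $(\log n)^{\beta/2-1}$. This contradicts (b).

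The reductions are deterministic, so the same arguments apply to randomized algorithms. □

## 3 An Approximation Algorithm for the SPIH Problem

In this section we show that the exponent $1/2$ is attained. Let $G$ have treewidth $\tau$. Let $w$, $l$ and the bounds $d_k\le\Delta$ be integers, where $\Delta\ge2$. We may assume that the instance is feasible and that $r\le n^2$. Running times omit a factor polynomial in the input length.

The idea is to split each path at a small separator. We compute a distribution over edge sets in which the two halves of each pair choose their splitting points with the same law. By the birthday paradox, about $\sqrt\tau$ samples contain two halves that fit together. Square-root sampling of this kind was used for Label-Cover problems by Charikar, Hajiaghayi and Karloff [4].

By [10] and [3], one can find in time $2^{O(\tau)}n^{O(1)}$ a rooted binary tree decomposition of depth $O(\log n)$ whose bags have at most $\tau'=O(\tau)$ vertices. For pair $k$, choose a bag containing $f_k$ and a bag containing $t_k$. Let $Z_k$ be their lowest common ancestor bag. Every path from $f_k$ to $t_k$ meets $Z_k$. Let $\mathcal K_i$ be the set of pairs for which this bag has depth $i$.

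**Definition 3.1.** An *option* of pair $k$ is a pair $(z,\alpha)$ with $z\in Z_k$ and $\alpha\in\{0,\dots,d_k\}$. A set $F\subseteq E$ serves it *on the left* if $d_F(f_k,z)\le\alpha$, and *on the right* if $d_F(z,t_k)\le d_k-\alpha$. An *$i$-configuration* consists of a set $F$ and, for each $k\in\mathcal K_i$, an option $\lambda_k$ that $F$ serves on the left and an option $\rho_k$ that $F$ serves on the right.

Consider the following linear program over probability distributions on $i$-configurations:

$$
\min\ \mathbb E\,c(F)\quad\text{s.t.}\quad\Pr[\lambda_k=o]=\Pr[\rho_k=o]\ \text{ for all }k\in\mathcal K_i\text{ and all options }o\text{ of }k.\tag{3.1}
$$

An optimal solution of (1.1) gives a configuration with $\lambda_k=\rho_k$ for all $k$. So the value of (3.1) is at most the optimal value OPT of (1.1).

**Lemma 3.2.** An optimal solution of (3.1) can be found in time $(n\Delta)^{O(\tau^2)}$.

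*Proof.* The program has $O(r\tau\Delta)$ equality constraints. By the ellipsoid method [7], it suffices to solve the separation problem of its dual. That problem is to minimize

$$
c(F)+\sum_{k\in\mathcal K_i}\big(\eta_k(\lambda_k)-\eta_k(\rho_k)\big)
$$

over all $i$-configurations, for given multipliers $\eta_k$.

Add each bag of depth $i$ to all bags below it. This gives a tree decomposition with bags of size at most $2\tau'$. For $k\in\mathcal K_i$, each of $Z_k\cup\{f_k\}$ and $Z_k\cup\{t_k\}$ now lies in a bag. Truncate all distances at $\Delta+1$. After minimizing over the options, the objective is $c(F)$ plus a sum of terms, each depending only on the table of $d_F$ on one bag. A term is $+\infty$ if no option is served.

Assign each edge to one bag containing both its ends. The *state* of a bag consists of the modified edges assigned to it and two distance tables on its vertices. The *inner* table uses only the edges assigned within its subtree, and the *global* table uses all edges. Since bags are separators, the tables obey three rules.

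1. The inner table of a bag is obtained by computing shortest paths through its own edges and the inner tables of its children.
2. At the root, the two tables are equal.
3. The global table of a child is obtained by computing shortest paths through its inner table and its parent's global table on their common vertices.

These rules determine all tables from $F$. So the assignments of states obeying them correspond exactly to the sets $F$. Each bag has $(\Delta+2)^{O(\tau^2)}$ states, and each rule involves only a bag and its children. Dynamic programming over the decomposition therefore finds the minimum in the stated time. □

**Algorithm A**

**Input:** A feasible SPIH instance with integer lengths and distance bounds.

**Step 1:** Compute the tree decomposition and the sets $\mathcal K_i$. Put $q=\lceil\sqrt{\tau'}\rceil$.

**Step 2:** For each depth $i$, find an optimal distribution for (3.1).

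**Step 3:** For each $i$, perform $\lceil8\ln(4r)\rceil$ independent trials. In each trial, draw $2q$ independent $i$-configurations from this distribution.

**Step 4:** Output the union of the edge sets of all configurations drawn.

**Lemma 3.3.** For each $k\in\mathcal K_i$, the edges drawn in one trial for depth $i$ meet the bound of pair $k$ with probability at least $1/8$.

*Proof.* Let $(z_j,\alpha_j)$, $1\le j\le q$, be the options $\lambda_k$ of the first $q$ configurations. Let $(z'_j,\alpha'_j)$ be the options $\rho_k$ of the other $q$. By (3.1), these $2q$ options are independent and identically distributed.

Let $p_z=\Pr[z_1=z]$, and let $X$ count the pairs $(j,j')$ with $z_j=z'_{j'}$. Then

$$
\mu:=\mathbb EX=q^2\sum_zp_z^2\ge q^2/\tau'\ge1,
$$
$$
\mathbb EX^2\le\mu+2q^3\sum_zp_z^3+\mu^2\le\mu+2\mu^{3/2}+\mu^2\le4\mu^2 .
$$

Hence $\Pr[X>0]\ge\mu^2/\mathbb EX^2\ge1/4$.

Condition on all the vertices $z_j,z'_j$, and suppose $X>0$. Take the first $(j,j')$ with $z_j=z'_{j'}$. The numbers $\alpha_j$ and $\alpha'_{j'}$ are conditionally independent and identically distributed, so $\alpha_j\le\alpha'_{j'}$ with probability at least $1/2$. In that case, under the union of the two edge sets, the distance from $f_k$ to $t_k$ is at most $\alpha_j+d_k-\alpha'_{j'}\le d_k$. □

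**Theorem 3.4.** On feasible instances with treewidth $\tau$, integer lengths and integer bounds $d_k\le\Delta$, Algorithm A runs in time $(n\Delta)^{O(\tau^2)}$. With probability at least $1/2$, it outputs a feasible solution of cost $O(\sqrt\tau\log^2n)\cdot\mathrm{OPT}$.

*Proof.* The running time follows from Lemma 3.2. By Lemma 3.3, a given pair fails in all its trials with probability at most $1/(4r)$. So the output is feasible with probability at least $3/4$.

The algorithm draws $O(\sqrt\tau\log^2n)$ configurations, each of expected cost at most OPT. By Markov's inequality, the total cost is at most four times its expectation with probability at least $3/4$. □

## 4 Conclusions

We have shown that SPIH is NP-hard to approximate within $\tau^{1/2-o(1)}$ on networks of fixed large treewidth $\tau$, even with unit costs. For polynomially bounded integer data, Algorithm A runs within the time allowed in Theorem 2.9(c). Its exponent $1/2$ is therefore optimal for that running time, unless NP has randomized quasi-polynomial-time algorithms.

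Both results also hold for length-constrained Steiner forest. That problem is a special case of SPIH, and in the reduction one may give the fixed edges cost 0 and the switches cost 1 and length 0.

Because of the factor $\log^2n$, the two bounds match in the exponent only when $\tau$ is a large power of $\log n$ or more. We have not determined the best ratio for a fixed $\tau$. We also leave open whether $\sqrt\tau\log^{O(1)}n$ can be achieved for lengths given in binary, or in time polynomial in both $n$ and $\tau$.
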